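# Faster-than-Oracle Minimax Rates for Single-Index Quantile Regression with Log-Concave Covariates and a Non-Vanishing Index Density

Claude

*Autonomous unpublished manuscript*

## Abstract

We study single-index quantile regression under the common assumption that the density of the index is bounded away from zero on its support. Under this assumption, Zhang, Lian and Yu (2020) established an oracle property in ultra-high dimension. With $s$ relevant covariates, their oracle estimator has error of order at least $\sqrt{s/n}$. We determine how far this can be improved.

Suppose that the link is smooth and non-constant and that the conditional error density is regular. Suppose also that the $p$ covariates are well conditioned, with a density within a constant factor of a log-concave density. Writing $d=s\log(ep/s)$, we prove that the minimax Euclidean rate for an $s$-sparse index is $\min\{1,\,n^{-1/2}+d/n\}$, with no condition on signal strength. If the conditional mean of the covariates given the index is also Lipschitz, the rate is $\min\{1,d/n\}$. One linear program then attains it from any independent starting value within a small constant distance of the truth. If the covariates are only known to have convex support, $\sqrt{d/n}$ remains a lower bound when $sd\le n$.

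The gain is geometric. A non-vanishing index density forces a flat face in the support of the covariates, and a log-concave law has only boundedly many such faces with nearly the same normal, whatever the dimension.

**Keywords:** High-dimensional data, log-concave distribution, minimax rate, oracle property, single-index model.

## 1. Introduction

High-dimensional data are often heterogeneous, and conditional quantiles describe such data more fully than a conditional mean. A convenient way to let a quantile depend nonlinearly on many covariates is the single-index model

$$\mathcal Q_\tau(y\mid z)=\eta(z^T\beta_0),\qquad z\in\mathbb R^p,\quad \|\beta_0\|=1, \tag{1}$$

where $\eta$ is unknown. Its partially linear extension is

$$\mathcal Q_\tau(y\mid z,x)=\eta(z^T\beta_0)+x^T\alpha_0. \tag{2}$$

Fixed-dimensional theory for (1) was developed by Wu et al. (2010) and Ma and He (2016), among others. Zhang, Lian and Yu (2020), hereafter ZLY, treated both models in ultra-high dimension. Their benchmark is the oracle estimator, which knows the $s$ relevant index covariates. Each of its $s-1$ free coordinates fluctuates on the scale $n^{-1/2}$, so its Euclidean error has order at least $\sqrt{s/n}$. When the relevant set is unknown, the usual benchmark is $\sqrt{d/n}$, where

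$$d=s\log(ep/s).$$

For Gaussian designs, see Plan and Vershynin (2016) for upper bounds and Huang et al. (2023) for lower bounds. Cui et al. (2024) give later results for the mean regression version of (2).

Two assumptions in ZLY concern the geometry of the design. The covariates have convex support, which is used for identifiability. The density of $z^T\beta_0$ is bounded away from zero on its support, which is part of their condition (C1). We ask how far the oracle rate can be improved in this setting. Under conditions (A1)–(A4) below, and for $d\le n$, the answer is as follows.

| Assumption on the covariates | Minimax rate for $\beta_0$ |
|---|---|
| Convex support | at least $\sqrt{d/n}$, if $sd\le n$ |
| Density within a constant factor of a log-concave density | $n^{-1/2}+d/n$ |
| In addition, $E[z\mid z^T\beta_0=t]$ Lipschitz in $t$ | $d/n$ |

The second row covers densities within a constant factor of the uniform density on a convex body. There the whole vector $\beta_0$ is root-$n$ estimable whenever $d=O(\sqrt n)$. An estimator that does not know the relevant set is then faster than the oracle if $s\to\infty$ and $s\log^2(ep/s)=o(n)$.

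The reason is that the covariates themselves carry information about $\beta_0$. If the index density jumps at its endpoint, then $\beta_0$ is normal to a flat face of the support. This also shows that the assumption is much more restrictive than it appears. For the uniform distribution on a cube, only the coordinate directions satisfy it.

It is well known that a jump in a density can be located at rate $1/n$. See Smith (1994), Knight (2001) and Chernozhukov and Hong (2004) for regression with bounded or one-sided errors, and Brunel (2016) for polytopal supports. The closest work is Yi and Neykov (2024), who give upper and lower bounds for linear regression with uniform noise and analyze an $\ell_1$-penalized Chebyshev estimator. Our linear program and our Example 1 belong to that line of work. Shao et al. (2010) showed that another design assumption, the linearity condition, affects root-$n$ efficiency in single-index models. To our knowledge, the last two rates in the table are new for single-index models.

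Three difficulties separate our problem from regression with bounded errors.

1. The support is an unknown convex set. It can have several nearly parallel faces, and the covariates cannot tell which one belongs to $\beta_0$.
2. A sample reveals only approximate faces, and we need a bound on their number that is free of $p$, $s$ and $n$.
3. The responses must choose among these faces at rate $n^{-1/2}$, although the link and the conditional error densities are unknown.

The main new ingredient is a packing lemma that resolves the second difficulty. Nearly parallel faces make additive contributions to the hazard rate of the distance to the boundary, and log-concavity limits that hazard rate.

Section 2 states the conditions and the minimax rates. Section 3 gives the estimators and treats model (2). Section 4 constructs the least favorable examples, and Section 5 concludes. The remaining proofs are in the supplementary materials.

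## 2. Single-Index Quantile Regression with a Non-Vanishing Index Density

### 2.1 The Setting

We observe $n$ independent copies of $(y,z)$ from (1). The vector $\beta_0$ is $s$-sparse, meaning that it has at most $s$ nonzero entries, and $2\le s\le p$. Put $\varepsilon=y-\eta(z^T\beta_0)$ and fix $M\ge1$. We use the following conditions.

**(A1)** $\mathrm{Cov}(z)\succeq M^{-1}I$ and $E[zz^T]\preceq MI$.

**(A2)** The support of $z^T\beta_0$ is an interval $[t_-,t_+]$ of length $l$, on which its density lies between $1/(Ml)$ and $M/l$.

**(A3)** On $[-1/M,1/M]$, the conditional distribution function $F(\cdot\mid z)$ of $\varepsilon$ has an $M$-Lipschitz density $f(\cdot\mid z)$ with values in $[1/M,M]$.

**(A4)** On $\mathbb R$, the functions $\eta$ and $\eta'$ are bounded by $M$ and $\eta'$ is $M$-Lipschitz. Moreover, $|\eta'(u_0)|\ge1/M$ for some $u_0\in[t_-,t_+]$.

**(D1)** The law $P$ of $z$ satisfies $M^{-1}\mu\le P\le M\mu$ for some log-concave probability measure $\mu$.

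**(D2)** The map $t\mapsto E[z\mid z^T\beta_0=t]$ is $M$-Lipschitz on $[t_-,t_+]$ in the Euclidean norm.

Condition (A1) is an eigenvalue condition of the kind in ZLY's (C5), imposed here on all covariates. Conditions (A2) and (A3) correspond to the density part of their (C1) and to their (C2). Condition (A4) is their (C3) at smoothness two, together with a quantitative form of non-constancy. Condition (D1) strengthens convexity of the support. Condition (D2) follows from (A1) and the linearity condition, which ZLY invoke for their starting value.

Although (A2) appears to allow $l\to\infty$, it gives $l^2/(12M)\le \mathrm{Var}(z^T\beta_0)\le l^2/4$. With (A1), this forces $2M^{-1/2}\le l\le 4M$. Consequently, with $\kappa_0=1/(8M^2)$,

$$P(z^T\beta_0\ge t_+-r)\ge 2\kappa_0r\qquad(0\le r\le l). \tag{3}$$

Throughout, $c$ and $C$ denote positive constants that depend only on $(M,\tau)$ and may change from line to line. The named constants $h_0,K,A,R,\varrho,\gamma,\lambda_0,\pi_0,\theta$ also depend only on $(M,\tau)$. They are fixed in the proofs, with the small radius $\theta\le 1/2$ fixed last. We write $B(b,r)$ for a closed Euclidean ball.

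### 2.2 Minimax Rates

We first show that few directions can have a non-vanishing index density.

**Theorem 1.** *Suppose that $\Lambda^{-1}\mu\le P\le\Lambda\mu$, where $\mu$ has a log-concave density on $\mathbb R^p$. Let $b_1,\dots,b_k$ be pairwise non-parallel unit vectors. Suppose that each $z^Tb_j$ is supported on an interval of length $l_j$ and has density at least $c_0/l_j$ there. Then $k\le\Lambda p/c_0$.*

The uniform distribution on a cube attains equality, with $\Lambda=c_0=1$.

Since $P$ is unknown, these directions must be learned from the data. Let $\mathcal P_0$ be the set of laws in model (1) that satisfy (A1)–(A4) and whose covariates have convex support. Let $\mathcal P_1\subset\mathcal P_0$ consist of those satisfying (D1), and let $\mathcal P_2\subset\mathcal P_1$ consist of those also satisfying (D2). The index is identified only up to sign, so we put

$$\mathcal R_n(\mathcal P)=\inf_{\hat\beta}\sup_{\mathcal P}E\min\{\|\hat\beta-\beta_0\|,\|\hat\beta+\beta_0\|\}.$$

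**Theorem 2.** *There is $M_0(\tau)$ such that the following hold for $M\ge M_0(\tau)$, all $n\ge1$ and all $2\le s\le p$.*

*(i) If $sd\le n$, then $\mathcal R_n(\mathcal P_0)\ge c\sqrt{d/n}$.*

*(ii) $c\min\{1,n^{-1/2}+d/n\}\le\mathcal R_n(\mathcal P_1)\le C\min\{1,n^{-1/2}+d/n\}$.*

*(iii) $c\min\{1,d/n\}\le\mathcal R_n(\mathcal P_2)\le C\min\{1,d/n\}$.*

In (ii), $d/n$ is the cost of locating the faces and $n^{-1/2}$ is the cost of choosing among them. Taking $s=p$ gives the oracle problem itself, in which $d=s$.

**Remark 1.** If $\sqrt s\,d\le n$, all laws used for the lower bounds also satisfy ZLY's conditions (C1)–(C5), with no linear part. Both this range and that of (i) contain the regime $s\le n^{1/6}$, $\log p\le n^{1/2}$ of ZLY for large $n$. Thus the oracle rate cannot be improved under (C1)–(C5) and convex support alone. It is the regularity of the covariate density that permits the improvement.

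## 3. Estimation with Ultra-High Dimensional Covariates

### 3.1 The Methodology

For $0<h\le h_0$, let $\widehat{\mathcal B}_h$ be the set of $s$-sparse unit vectors $b$ such that

$$\#\{i: z_i^Tb\ge\max_j z_j^Tb-r\}\ge\kappa_0nr\quad\text{for all }r\in\{h,2h,4h,\dots\}\cap(0,h_0]. \tag{4}$$

These are the directions in which the sample index values do not thin out near their maximum.

**Theorem 3.** *Assume (A1), (A2) and (D1), and let $Cd/n\le h\le h_0$. With probability at least $1-Ce^{-cnh}$, the following both hold:*

*(i) $\beta_0\in\widehat{\mathcal B}_h$;*

*(ii) every subset of $\widehat{\mathcal B}_h\cap B(\beta_0,\theta)$ whose points are at least $Ah$ apart has fewer than $K$ elements.*

Near $\beta_0$, the covariates alone therefore reduce the parameter space to a list of bounded length. We describe the resulting estimator using three independent samples of size $n$. Splitting one sample changes only the constants.

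**Step 0.** On the first sample, minimize $\sum_i\rho_\tau(y_i-g(z_i^Tb))$, where $\rho_\tau(e)=e(\tau-1\{e<0\})$. Here $b$ ranges over $s$-sparse unit vectors, and $g$ over $M$-Lipschitz functions that are bounded by $M$ and constant on each side outside $[-R,R]$. Call the minimizing direction $\tilde\beta$.

**Step 1.** On the second sample, take $h=C(n^{-1/2}+d/n)$ and choose a maximal subset $\mathcal N$ of $\widehat{\mathcal B}_h$ whose points are at least $Ah$ apart. Put $\mathcal L=\mathcal N\cap B(\tilde\beta,\theta/2)$.

**Step 2.** On the third sample, compute a statistic $T(b,b')$ for each ordered pair of distinct members of $\mathcal L$, as follows.

- Let $v$ be the unit vector along $b'-(b^Tb')b$, and map $z_i$ to $(z_i^Tb,z_i^Tv)$.
- Cover $[-R,R]^2$ by a grid of squares $J\times W$ of side $\gamma$. Cut each square into $k=\lceil\sqrt n\rceil$ congruent strips $J_j\times W$.
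- Call a square *populated* if each of its strips contains at least $m=\lfloor\varrho\gamma^2\sqrt n/4\rfloor$ points.
- In each strip of a populated square, take the $\lceil\tau m\rceil$-th smallest of the first $m$ responses and truncate it to $[-M-1,M+1]$. The *level* of the square is the average of these $k$ values.
- Let $T(b,b')$ be the largest difference between the levels of two populated squares with the same $J$.

**Step 3.** Let $\hat\beta$ minimize $\max_{b'\in\mathcal L\setminus\{b\}}T(b,b')$ over $b\in\mathcal L$.

An empty maximum is zero, and we return $\tilde\beta$ if a step is undefined.

**Theorem 4.** *Uniformly over $\mathcal P_1$, this estimator satisfies $E\min_\pm\|\hat\beta\pm\beta_0\|\le C(n^{-1/2}+d/n)$.*

The procedure uses $M$ and $s$, and we do not claim that it runs in polynomial time.

### 3.2 An Efficient Algorithm

Under (D2), Steps 1–3 can be replaced by one linear program. Given a unit vector $\tilde\beta$, let $\bar z$ be the average of the $\lceil\pi_0n\rceil$ vectors $z_i$ with the largest values of $z_i^T\tilde\beta$. Solve

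$$\min_{b,t}\ \Big\{t-\bar z^Tb+\frac{\lambda_0}{\sqrt s}\|b\|_1\Big\}\quad\text{subject to}\quad \tilde\beta^Tb=1,\quad z_i^Tb\le t\ \ (1\le i\le n). \tag{5}$$

Put $\hat\beta_{LP}=b/\|b\|$ for a solution $b$, and $\hat\beta_{LP}=\tilde\beta$ if there is none.

**Theorem 5.** *Assume (A1), (A2), (D1) and (D2). Let $\tilde\beta$ be independent of $z_1,\dots,z_n$, with $\|\tilde\beta-\beta_0\|\le\theta$. Then, for every $h\in[Cd/n,c]$,*

$$\Pr(\|\hat\beta_{LP}-\beta_0\|>Ch)\le Ce^{-cnh}.$$

*In particular, $E\|\hat\beta_{LP}-\beta_0\|\le Cd/n$.*

**Remark 2.** With the same probability, thresholding $\hat\beta_{LP}$ at $Ch$ recovers the relevant set if every nonzero coefficient exceeds $2Ch$ in absolute value. When $d\to\infty$, signals of order $d/n$ therefore suffice. Theorem 3 of ZLY requires signals of larger order than $s/\sqrt n$.

### 3.3 The Partially Linear Model

Step 1 and program (5) use the responses only through $\tilde\beta$. They therefore apply to model (2), whatever the dimension of $x$.

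**Corollary 1.** *In model (2), assume (A1), (A2), (D1) and $d/n\to0$. Let $\tilde\beta$ be a unit vector computed from an independent sample, with $\|\tilde\beta-\beta_0\|=o_p(1)$.*

*(i) Under (D2), $\|\hat\beta_{LP}-\beta_0\|=O_p(d/n)$.*

*(ii) Suppose instead that*
$$\lim_{t\to\infty}\limsup_n\sup_{\|a\|=1}\Pr\big(\sqrt n|a^T(\tilde\beta-\beta_0)|>t\big)=0.$$
*Let $\Pi$ be the orthogonal projection onto the span of $\mathcal L$. Then $\|\Pi\tilde\beta-\beta_0\|=O_p(n^{-1/2}+d/n)$.*

The hypothesis in (ii) is root-$n$ accuracy for each contrast separately, which is the kind of guarantee in Theorem 2 of ZLY. One projection turns it into a bound for the whole vector.

## 4. Examples

This section proves the lower bounds in Theorem 2. In every example,

$$y=\eta_0(z^T\beta)+\varepsilon,$$

where $\varepsilon$ is independent of $z$ and normal, with variance one and $\tau$-quantile zero. The link $\eta_0$ is fixed and infinitely differentiable. Its derivative vanishes outside $[-1/2,1/2]$ and satisfies $0\le\eta_0'\le\eta_0'(0)=1$. Conditions (A3) and (A4) then hold for large $M$.

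Let $u$ and $w$ be independent and uniform on $[-1,1]$ and $[-1,1]^{p-1}$. For $v\in\mathbb R^{p-1}$ with $\|v\|=\delta\le1$, write $\beta_v=(1,v)/\sigma$, where $\sigma=(1+\delta^2)^{1/2}$.

We use two standard facts (see Tsybakov, 2009, and Boucheron et al., 2013, for the underlying inequalities).

- By Varshamov–Gilbert packing, there is a set $V_\delta$ of $(s-1)$-sparse vectors of norm $\delta$, pairwise at least $\delta/2$ apart, with $|V_\delta|\ge2$ and $\log|V_\delta|\ge cd$.
- Suppose that $k\ge2$ laws $P_j$ have parameters pairwise at least $\Delta$ apart, and that $n\,\mathrm{KL}(P_j\|Q)\le(\log k)/16$ for all $j$ and some law $Q$. Then the minimax risk is at least $c\Delta$. This follows from Fano's inequality if $k\ge4$, and from Pinsker's inequality and the two-point bound otherwise.

### 4.1 Example 1

(Sheared cubes.) For $v\in V_\delta$, let $z=(u-w^Tv,w)$ and $\beta=\beta_v$, and call the joint law $P_v$. The covariates are uniform on a convex body and satisfy (A1). The index $u/\sigma$ is uniform, and $E[z\mid z^T\beta=t]=(\sigma t,0)$. Hence $P_v\in\mathcal P_2$.

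These laws have different supports, so we compare them with a law that has softened edges. Under $Q$, let $(z_2,\dots,z_p)=w$, and let $z_1$ be independent of $w$ with density

$$\frac{1}{2(1+\delta)}\exp\{-(|z_1|-1)_+/\delta\}.$$

Let $y=\eta_0(z_1/\sigma)+\varepsilon$ under $Q$.

Under $P_v$, we have $(|z_1|-1)_+\le|w^Tv|\,1\{|u|>1-|w^Tv|\}$. Its mean is at most $E(w^Tv)^2=\delta^2/3$. Therefore

$$\mathrm{KL}(P_v\|Q)\le\log(1+\delta)+\delta/3+\delta^2/6\le2\delta.$$

Taking $\delta=c\min\{1,d/n\}$ proves the lower bound in (iii). It also gives the term $d/n$ in (ii).

### 4.2 Example 2

(Two nearly parallel faces.) Let $\delta=1/(7\sqrt n)$, and let $(z_1,z_2)$ be uniform on the hexagon

$$|z_1+\delta z_2|\le1,\qquad|z_1-\delta z_2|\le1,\qquad|z_2|\le1.$$

The other coordinates are independent and uniform on $[-1,1]$. Conditions (A1) and (D1) hold.

Consider $\beta_\pm=(1,\pm\delta,0,\dots,0)/\sigma$. For each $t\in[-1,1]$, the values of $z_2$ on the section $z_1\pm\delta z_2=t$ form an interval of length between 1 and 2. So both directions satisfy (A2), and both laws belong to $\mathcal P_1$.

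The two parameters are $2\delta/\sigma$ apart. The divergence between the two laws is at most $2\delta^2\le(\log2)/(16n)$. This gives the term $n^{-1/2}$ in (ii).

### 4.3 Example 3

(A convex support with two tips.) Let $z=(u,\omega(u)w)$, where $\omega(u)=\min\{1,4(1-|u|)\}$. The support is convex and (A1) holds, but the density is unbounded near the two tips.

Take $\delta=c\sqrt{d/n}$ with $c\le1/8$. If $sd\le n$, every $v\in V_\delta$ has $\|v\|_1\le1/8$. For fixed $w$, the map $u\mapsto u+\omega(u)w^Tv$ is then a bijection of $[-1,1]$ with slope in $[1/2,3/2]$. Thus every $\beta_v$ satisfies (A2), and the corresponding law $P_v$ belongs to $\mathcal P_0$.

Let $Q$ have the same design, with $y=\eta_0(u/\sigma)+\varepsilon$. Then $\mathrm{KL}(P_v\|Q)\le\delta^2/6$, which proves (i).

**Verification of Remark 1.** Conditions (C2) and (C3) of ZLY are immediate. The coordinates are bounded in Examples 2 and 3, and also in Example 1 when $\sqrt s\,d\le n$. This gives (C1).

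In all three examples, given an index value $t\in[-1/2,1/2]$, the vector $w=(z_2,\dots,z_p)$ is uniform on the cube and $E[z\mid z^T\beta=t]=(\sigma t,0)$. Since $\eta_0'$ vanishes elsewhere, (C4) holds. The centered vector in (C5) is $\eta_0'(t)(I+vv^T)w$, restricted to the relevant coordinates, so (C5) holds too.

## 5. Conclusion

For well-conditioned designs comparable to a log-concave law, a non-vanishing index density changes the minimax rate of single-index quantile regression to $n^{-1/2}+d/n$. Under (D2), it changes the rate to $d/n$. When these assumptions are credible, the oracle estimator discards most of the available information about a high-dimensional index. When the density assumption is only a technical convenience, Theorem 1 shows that it excludes all but $O(p)$ directions for such designs.

Two questions remain open. One is whether the rate in Theorem 2(ii) can be attained in polynomial time. The other is the minimax rate when the index density vanishes at its endpoints like a power smaller than one.

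## Supplementary Materials

### A.1 Standard tools

We write $P_n$ for the empirical measure and $e_i$ for independent random signs.

**Log-concavity.** Marginals of a log-concave law $\mu$ are log-concave, and $t\mapsto\mu(\phi\ge t)$ is log-concave for every concave function $\phi$ (Prékopa, 1973). Every log-concave density on $\mathbb R^2$ with mean zero and identity covariance is at most $Ce^{-c\|x\|}$, with absolute constants (Kim and Samworth, 2016).

Under (A1) and (D1), the law $\mu$ satisfies (A1) with $M^2$ in place of $M$. So, for orthonormal $b,v$, and under either $P$ or $\mu$,

$$\text{the density of }(z^Tb,z^Tv)\text{ at }x\text{ is at most }Ce^{-c\|x\|}. \tag{6}$$

Integrating gives, for all unit vectors $b,v$ and all intervals $I$,

$$E\big[1\{z^Tb\in I\}\,e^{c|z^Tv|}\big]\le C|I|. \tag{7}$$

**Sparse half-spaces.** Half-spaces with an $s$-sparse normal cut out at most $\binom ps(ek/(s+1))^{s+1}$ subsets of $k>s$ points. Their VC dimension is therefore at most $Cd$. By the entropy bound for VC classes (van der Vaart and Wellner, 1996), for any $k$ fixed points,

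$$E\sup_H\Big|\sum_{i\le k}e_i1_H(z_i)\Big|\le C\sqrt{dk}. \tag{8}$$

**Sparse linear forms.** Let $X_i$ be i.i.d. centered vectors of dimension at most $p+1$. Suppose that $E|v^TX_i|^j\le\nu\,j!\,C^j$ for all $j\ge2$ and all unit $v$. Bernstein's inequality and a $1/2$-net on each support give, with probability at least $1-e^{-x}$,

$$\sup_{\|v\|=1,\ \|v\|_0\le2s+1}\Big|\sum_{i\le k}v^TX_i\Big|\le C\big\{\sqrt{k\nu(d+x)}+d+x\big\}. \tag{9}$$

The same bound with $x=0$ holds in expectation.

**Concentration.** We use symmetrization, contraction, the bounded differences inequality and Talagrand's inequality (Boucheron et al., 2013). For a class of $[0,1]$-valued functions with variances at most $\nu$, the last of these states that $Z=\sup_g|(P_n-P)g|$ satisfies

$$\Pr\big\{Z>2EZ+C(\sqrt{\nu x/n}+x/n)\big\}\le e^{-x}. \tag{10}$$

### A.2 Proof of Theorem 1

The argument is a log-concave version of the classical cone-volume formula for polytopes. Translate so that $\mu$, with density $g$, has mean zero. Let $D$ be the intersection of the $k$ slabs that support the variables $z^Tb_j$. Then $\mu(D)=1$.

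By log-concavity, $g((1-\epsilon)z)\ge g(z)^{1-\epsilon}g(0)^\epsilon$. By Jensen's inequality, $E_\mu\log g(z)\le\log g(0)$. A change of variables and a second use of Jensen's inequality give

$$\mu((1-\epsilon)D)\ge(1-\epsilon)^pE_\mu\{g(0)/g(z)\}^\epsilon\ge(1-\epsilon)^p\ge1-p\epsilon.$$

For each $j$, the complement of $(1-\epsilon)D$ contains two end slabs of total width $\epsilon l_j$. Together they have $\mu$-mass at least $c_0\epsilon/\Lambda$. Slabs with different $j$ overlap in mass $O(\epsilon^2)$, because two-dimensional marginal densities are bounded. Hence $kc_0\epsilon/\Lambda-O(\epsilon^2)\le p\epsilon$. Divide by $\epsilon$ and let $\epsilon\to0$. ∎

### A.3 Proof of Theorem 3

For a pair $\psi=(b,t)$, with $b$ an $s$-sparse unit vector, put

$$S_\psi(z)=t-z^Tb,\qquad\|\psi-\psi'\|=\|b-b'\|+|t-t'|.$$

Let $\kappa=\kappa_0/(2M)$. Call $\psi$ an *$h$-face* if

$$\mu(S_\psi<0)\le\kappa h/8\qquad\text{and}\qquad\mu(S_\psi\le h)\ge\kappa h.$$

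**Lemma 1 (packing of faces).** *There are constants $h_0,K,A$ such that the following holds for all sufficiently small $\theta$ and all $h\le h_0$. A family of $h$-faces with directions in $B(\beta_0,\theta)$ and pairwise distances at least $Ah$ has fewer than $K$ members.*

*Proof.* By (7), we can fix $h_0\le M^{-1/2}$ so that every $h$-face with $h\le h_0$ satisfies

$$\mu(S_\psi<2h_0)\le\kappa h_0/8+2Ch_0\le1/4. \tag{11}$$

Put $K=\lceil2/(\kappa h_0)\rceil$, and suppose that $\psi_1,\dots,\psi_K$ form such a family. Each slab $E_j=\{0\le S_{\psi_j}\le h\}$ has $\mu$-mass at least $7\kappa h/8$.

We claim that $\mu(E_i\cap E_j)\le Ch/\sqrt A$ for $i\ne j$ and $A\ge9$. If $\|b_i-b_j\|\ge\sqrt A\,h$, the intersection projects to a parallelogram of area at most $2h/\sqrt A$, and (6) applies. Otherwise $|t_i-t_j|\ge(A-\sqrt A)h$. On the intersection we then have

$$|z^T(b_i-b_j)|\ge Ah/2\ge\tfrac12\sqrt A\,\|b_i-b_j\|.$$

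So the intersection is empty if $b_i=b_j$, and otherwise (7) bounds its mass by $Che^{-c\sqrt A}$. This proves the claim.

Let $G(t)=\mu(\min_jS_{\psi_j}\ge t)$. For $A$ large enough, the union and Bonferroni inequalities give

$$G(0)\ge1-\tfrac18K\kappa h,\qquad G(h)\le1-\tfrac78K\kappa h+CK^2h/\sqrt A\le1-\tfrac58K\kappa h.$$

Thus $G(h)/G(0)\le1-K\kappa h/2$. A minimum of affine functions is concave, so $G$ is log-concave. It follows that

$$G(h_0)\le\{G(h)/G(0)\}^{h_0/h}\le e^{-K\kappa h_0/2}\le e^{-1}.$$

For a bound in the other direction, label the faces so that $t_1$ is smallest. Then $S_{\psi_j}\ge S_{\psi_1}-|z^T(b_j-b_1)|$ for every $j$. By (11) and Chebyshev's inequality,

$$G(h_0)\ge3/4-CK\theta^2/h_0^2\ge1/2$$

for small $\theta$. This is a contradiction. ∎

The usual relative deviation bound for VC classes would cost a factor $\log(n/d)$. The next lemma avoids it by localizing to a band, a device used in classification by Balcan and Long (2013).

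**Lemma 2.** *Fix $B\ge1$ and $\epsilon\in(0,1)$, and let the constants in this lemma depend on them. Suppose that $Cd/n\le r\le1$ and $P(S_{\psi_0}<0)\le r$. With probability at least $1-2e^{-cnr}$,*

$$|(P_n-P)(H)|\le\epsilon r$$

*for all $H=\{S_\psi<0\}$ and $H=\{S_\psi\le0\}$ with $\|\psi-\psi_0\|\le Br$.*

*Proof.* Put $X=S_{\psi_0}/r$ and $\xi_\psi=(S_\psi-S_{\psi_0})/r$. Then $\xi_\psi=a-z^Tv$, where $v$ is $2s$-sparse and $|a|+\|v\|\le B$. For an integer $L\ge1$, define

$$Y_\psi=1\{X>L\}\,\xi_\psi/X,\qquad\phi_\psi=\min(1,Y_\psi^2).$$

On $H\cap\{X>L\}$ we have $\xi_\psi\le-X$, so $\phi_\psi=1$. Therefore

$$|(P_n-P)(H)|\le Z_1+Z_2+P\phi_\psi,$$

where

$$Z_1=\sup_H|(P_n-P)(H\cap\{X\le L\})|,\qquad Z_2=\sup_\psi|(P_n-P)\phi_\psi|.$$

Apply (7) on each band $\{i<X\le i+1\}$ with $i\ge L$, and sum. For $j\ge2$ this gives

$$E|Y_\psi|^j\le r\,j!\,C^j\sum_{i\ge L}i^{-j}\le2r\,j!\,C^j/L,$$

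with $C$ independent of $L$. Fix $L$ so that $P\phi_\psi\le\epsilon r/3$.

We have $P(X\le L)\le Cr$. Symmetrization and (8), applied to the observations with $X\le L$, give $EZ_1\le C\sqrt{rd/n}$.

The map $x\mapsto\min(1,x^2)$ is 2-Lipschitz, and $Y_\psi$ is linear in $(a,v)$. Symmetrization, contraction and (9) give $EZ_2\le C(\sqrt{rd/n}+d/n)$.

Both classes have variances at most $Cr$. By (10) with $x=cnr$, each $Z_i$ is at most $\epsilon r/3$ with probability at least $1-e^{-cnr}$, provided $nr\ge Cd$. ∎

*Proof of Theorem 3.* Write the scales in (4) as $r_j=2^jh$, $0\le j\le j_*$, so that $r_{j_*}>h_0/2$. Since $\max_iz_i^T\beta_0\le t_+$, part (i) follows from (3) and Chernoff's inequality at each scale.

For (ii), put $\epsilon=\kappa/(8M)$. To each $b\in\widehat{\mathcal B}_h\cap B(\beta_0,\theta)$ attach $\psi=(b,\max_iz_i^Tb)$. Then $P_n(S_\psi<0)=0$ and $P_n(S_\psi\le r_j)\ge\kappa_0r_j$. By (D1), $\psi$ is an $r_j$-face whenever

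$$|(P_n-P)(S_\psi<0)|\le\epsilon r_j\quad\text{and}\quad|(P_n-P)(S_\psi\le r_j)|\le\epsilon r_j. \tag{12}$$

At $j=j_*$, (12) holds for all $\psi$ with probability at least $1-e^{-cn}$, by (8) and bounded differences.

For each $j<j_*$, fix a maximal $Ar_{j+1}$-separated family of $r_{j+1}$-faces with directions in $B(\beta_0,\theta)$. This family is nonrandom, and by Lemma 1 it has fewer than $K$ members. Each member $\psi_0$ satisfies $P(S_{\psi_0}<0)\le r_j$. Apply Lemma 2 to each member, with $r=r_j$ and $B=2A+1$. Outside an event of probability $2Ke^{-cnr_j}$, (12) then holds at scale $r_j$ for every $r_{j+1}$-face with direction in $B(\beta_0,\theta)$.

The exceptional probabilities sum to at most $Ce^{-cnh}$. Off these events, downward induction on $j$ shows that every attached pair is an $h$-face. Lemma 1 now gives (ii). ∎

### A.4 Proof of Theorem 4

Let $I_0=[u_0-1/(2M^2),u_0+1/(2M^2)]$. On $I_0$, the derivative $\eta'$ has constant sign and $|\eta'|\ge1/(2M)$.

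**Lemma 3.** *There are constants $R,\varrho$, with $I_0\cup[t_-,t_+]\subset[-R,R]$, such that the following holds for all sufficiently small $\theta$. If $b,v$ are orthonormal and $\|b-\beta_0\|\le\theta$, then $I_0\times[-R,R]$ contains a disc of radius $\varrho$ on which $(z^Tb,z^Tv)$ has density at least $\varrho$.*

*Proof.* By (A2), $P(|z^T\beta_0-u_0|\le1/(4M^2))\ge c$. By Chebyshev's inequality and (D1), the rectangle has $\mu$-mass at least a constant $c'$ when $\theta$ is small and $R$ is large.

Consider the part of the rectangle where the marginal density of $\mu$ is at least $c'$ divided by twice the area of the rectangle. This set is convex and has mass at least $c'/2$. By (6), its area is at least $c$. Its perimeter is at most that of the rectangle. The inradius of a planar convex set is at least its area divided by its perimeter, so the set contains a disc of constant radius. Finally, (D1) transfers the density bound to $P$. ∎

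**Lemma 4.** *If $n\ge Cd$, the estimator of Step 0 satisfies $\min_\pm\|\tilde\beta\pm\beta_0\|\le\theta/4$ with probability at least $1-e^{-cn}$.*

*Proof.* Every candidate link satisfies

$$g(z^Tb)=g(-R)+\int_{-R}^Rg'(t)1\{z^Tb>t\}\,dt.$$

By (8) and contraction, the bounded losses $\rho_\tau(y-g(z^Tb))-\rho_\tau(y)$ have expected uniform deviation at most $C\sqrt{d/n}$. The true quantile function is a candidate. By bounded differences, the excess risk of the minimizer is below any prescribed constant with probability at least $1-e^{-cn}$, once $n\ge Cd$.

Put $\Delta=g(z^Tb)-\eta(z^T\beta_0)$, so that $|\Delta|\le2M$. By (A3), the excess risk of $(g,b)$ is

$$E\int_0^\Delta\{F(e\mid z)-\tau\}\,de\ge cE\Delta^2.$$

Suppose that $b\ne\pm\beta_0$, and let $\varphi$ be the angle between $b$ and $\beta_0$. Apply Lemma 3 in the plane that they span, with $\beta_0$ as the first direction. Inscribe in the disc a square with one side parallel to $b$. On each segment of this square perpendicular to $b$, the function $g(z^Tb)$ is constant. On the same segment, $\eta(z^T\beta_0)$ is monotone with slope at least $|\sin\varphi|/(2M)$ in absolute value. Hence $E\Delta^2\ge c\sin^2\varphi$, and the lemma follows. ∎

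Take $\gamma=\varrho/3$. The disc of Lemma 3 then contains two grid squares $J\times W$ and $J\times W'$ with $\mathrm{dist}(W,W')\ge\gamma$.

**Lemma 5.** *Let $n\ge C$. Fix distinct unit vectors $b,b'\in B(\beta_0,\theta)$, and put $\delta=\|b-\beta_0\|$ and $\delta'=\|b'-\beta_0\|$. If $\theta$ is sufficiently small, there is a random variable $\xi\ge0$ with $E\xi\le Cn^{-1/2}$ such that*

$$c\delta-C\delta'-\xi\le T(b,b')\le C\delta+\xi.$$

*Proof.* Call a square *regular* if each of its strips has probability at least $m/(2n)$. The strips of the two squares in the disc have probability at least $2m/n$. By Chernoff's inequality, outside an event of probability $Cke^{-cm}\le Cn^{-1/2}$, those two squares are populated and every populated square is regular. Since $T$ is bounded, the exceptional event can be absorbed into $\xi$.

Condition on the strip membership of all observations. The responses used in a strip are then i.i.d. from the conditional law given that strip, and different strips are independent.

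Consider strip $j$ of a regular populated square. Let $E_j$ denote conditional expectation given this strip, and let $u_j$ be the midpoint of $J_j$. By (7) and regularity, $E_j(z^Ta)^2\le C\|a\|^2$ for every vector $a$. Define

$$\zeta=\eta(z^T\beta_0)-\eta(u_j),\qquad\bar f_j=E_jf(0\mid z),\qquad\bar E_j[\,\cdot\,]=E_j[f(0\mid z)\,\cdot\,]/\bar f_j.$$

Then $E_j\zeta^2\le C(\delta^2+n^{-1})$, and Taylor's formula gives

$$\bar E_j\zeta=\eta'(u_j)\,\bar E_j[z^T(\beta_0-b)]+O(\delta^2+n^{-1/2}). \tag{13}$$

Condition (A3) implies $|F(e\mid z)-\tau-f(0\mid z)e|\le Ce^2$ for all real $e$. The distribution function of $y-\eta(u_j)$ in the strip therefore satisfies

$$H_j(t)=E_jF(t-\zeta\mid z)=\tau+\bar f_j(t-\bar E_j\zeta)+O(t^2+\delta^2+n^{-1}). \tag{14}$$

Before truncation, the sample quantile in the strip can be represented as $\eta(u_j)+H_j^{-1}(U_j)$. Here the $U_j$ are independent uniform order statistics, with $|EU_j-\tau|\le C/m$ and $E(U_j-\tau)^2\le C/m$.

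Put $r_j=(U_j-\tau)^2+\delta^2+n^{-1}$. We claim that the truncated sample quantile equals

$$\eta(u_j)+\bar E_j\zeta+(U_j-\tau)/\bar f_j+O(r_j). \tag{15}$$

If $r_j$ is below a small constant, evaluate (14) at $t=\bar E_j\zeta+(U_j-\tau)/\bar f_j\pm C'r_j$, with $C'$ large. The two values of $H_j$ lie on opposite sides of $U_j$, and the truncation is inactive, so (15) holds. If $r_j$ exceeds that constant, (15) holds because all its terms are bounded.

By independence,

$$E\Big|k^{-1}\sum_j(U_j-\tau)/\bar f_j\Big|+E\Big[k^{-1}\sum_j(U_j-\tau)^2\Big]\le C\{(km)^{-1/2}+m^{-1}\}\le Cn^{-1/2}.$$

There are boundedly many squares. So (13) and (15) show that the level of every populated square is

$$k^{-1}\sum_j\big\{\eta(u_j)+\eta'(u_j)\bar E_j[z^T(\beta_0-b)]\big\}+O(\delta^2+\xi_0), \tag{16}$$

where $E\xi_0\le Cn^{-1/2}$. Squares with the same $J$ have the same $u_j$, and $|\bar E_j[z^T(\beta_0-b)]|\le C\delta$. This proves the upper bound.

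For the lower bound, write $b'=b\cos\varphi+v\sin\varphi$, so that $\sin\varphi\ge\|b-b'\|/2\ge(\delta-\delta')/2$. Then

$$\bar E_j[z^T(\beta_0-b)]=\sin\varphi\,\bar E_j[z^Tv]-(1-\cos\varphi)u_j+O(\delta'+n^{-1/2}).$$

Subtract (16) for the two squares in the disc. The terms $\eta(u_j)$ and $(1-\cos\varphi)u_j$ cancel. The two values of $\bar E_j[z^Tv]$ lie in $W$ and $W'$, so they differ by at least $\gamma$, with the same sign for every $j$. Since $J\subset I_0$,

$$T(b,b')\ge\frac{\gamma}{4M}(\delta-\delta')-C(\delta'+\delta^2+n^{-1/2}+\xi_0).$$

For small $\theta$, the term $C\delta^2$ is absorbed by the first term. ∎

*Proof of Theorem 4.* We may assume that $n^{-1/2}+d/n$ is below a small constant, since otherwise the bound is trivial. In particular, $h\le h_0$ and $Ah\le\theta/4$.

The conditions are unchanged when $(\beta_0,\eta)$ is replaced by $(-\beta_0,\eta(-\,\cdot))$, so Theorem 3 applies to both signs. Condition on the first two samples, on the event where Lemma 4 and both applications of Theorem 3 hold. Its complement has probability at most $Ce^{-c\sqrt n}$.

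Choose the sign of $\beta_0$ so that $\|\tilde\beta-\beta_0\|\le\theta/4$. Then $\mathcal L\subset B(\beta_0,\theta)$ and $|\mathcal L|<K$. By maximality of $\mathcal N$, some $b_*\in\mathcal L$ satisfies $\|b_*-\beta_0\|\le Ah$.

Let $\Xi$ be the sum of the variables $\xi$ of Lemma 5 over the fewer than $K^2$ ordered pairs. If $\hat\beta\ne b_*$, then

$$c\|\hat\beta-\beta_0\|-Ch-\Xi\le T(\hat\beta,b_*)\le\max_{b'\ne b_*}T(b_*,b')\le Ch+\Xi.$$

In either case $\|\hat\beta-\beta_0\|\le C(h+\Xi)$. Taking expectations completes the proof. ∎

### A.5 Proof of Theorem 5

Condition on $\tilde\beta$. Let $\|x\|_{(s)}$ be the Euclidean norm of the $s$ entries of $x$ that are largest in absolute value. Put $\|\Delta\|_*=\|\Delta\|+\|\Delta\|_1/\sqrt s$. Then $|x^T\Delta|\le\|x\|_{(s)}\|\Delta\|_*$.

By (3), with probability at least $1-e^{-cnh}$, the layer $\{z^T\beta_0\ge t_+-h\}$ contains at least $N=2\lfloor\kappa_0nh/2\rfloor$ observations. Call the first $N$ of them $z_1',\dots,z_N'$, and let $\bar z'$ be their average. Given the layer membership of all observations, they are i.i.d. from the conditional law on the layer. By (3) and (7), $Ee^{c|v^Tz_1'|}\le C$ for every unit vector $v$.

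Let $\epsilon>0$ be a constant, to be fixed in (c).

**(a) The layer is spread out.** If $\Delta\perp\tilde\beta$, the component of $\Delta$ orthogonal to $\beta_0$ has norm at least $\|\Delta\|/2$. By (3) and (6), the density of $\Delta^Tz_1'$ is at most $C/\|\Delta\|$. So there is $c_1=c_1(M)>0$ such that, when also $\|\Delta\|_*=1$,

$$E\min\{1,|\Delta^T(z_1'-z_2')|\}\ge2c_1\|\Delta\|.$$

Average this function over the $N/2$ disjoint pairs of observations. By symmetrization, contraction, (9) and bounded differences, the average is within $2\epsilon$ of its mean, uniformly over $\|\Delta\|_*=1$. This holds with probability at least $1-e^{-cN}$ if $N\ge Cd$.

Now use $|a-x|+|a-x'|\ge|x-x'|$ and homogeneity. We obtain

$$\frac1N\sum_i|a-\Delta^Tz_i'|\ge c_1\|\Delta\|-\epsilon\|\Delta\|_*\qquad\text{for all }a\in\mathbb R,\ \Delta\perp\tilde\beta. \tag{17}$$

**(b) The two averages are close.** Let $z_+=E[z\mid z^T\beta_0=t_+]$. By (D2) and (9), $\|\bar z'-z_+\|_{(s)}\le\epsilon/2$ with probability at least $1-e^{-cN}$, provided $Mh\le\epsilon/4$ and $N\ge Cd$.

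Let $t_1$ be the $(\lceil\pi_0n\rceil+1)$-th largest value of $z_i^T\tilde\beta$, and put $H=\{z:z^T\tilde\beta>t_1\}$. With probability at least $1-Ce^{-cn}$, we have $P(H)\in[\pi_0/2,2\pi_0]$. Given $t_1$, the vector $\bar z$ is distributed as an average of i.i.d. draws from $P(\cdot\mid H)$. By (9), $\|\bar z-E[z\mid H]\|_{(s)}\le\epsilon/4$ with probability at least $1-e^{-cn}$, if $n\ge Cd$.

Choose $H'=\{z^T\beta_0>t'\}$ with $P(H')=P(H)$, and put $H''=\{z^T\beta_0>t_1\}$. The sets $H'$ and $H''$ are nested, so

$$P(H\triangle H')\le2P(H\triangle H'')\le2\inf_{x>0}(Cx+M\theta^2/x^2)\le C\theta^{2/3}.$$

By the Cauchy–Schwarz inequality, (3) and (D2),

$$\|E[z\mid H]-z_+\|\le C\theta^{1/3}/\pi_0+C\pi_0,$$

where $C$ depends only on $M$. Choose $\pi_0$, and then $\theta$, so that this is at most $\epsilon/4$. Altogether,

$$\|\bar z-\bar z'\|_{(s)}\le\epsilon. \tag{18}$$

**(c) The error bound.** Take $\lambda_0=c_1/6$ and $\epsilon=\lambda_0/2$. The pair $(b^\circ,t^\circ)=(\beta_0,t_+)/(\tilde\beta^T\beta_0)$ is feasible for (5), and $\tilde\beta^T\beta_0\ge1/2$.

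Let $(b^\circ+\Delta,t^\circ+a)$ be any feasible pair whose objective value is no larger. Then $\Delta\perp\tilde\beta$. Since $b^\circ$ is $s$-sparse,

$$a-\bar z^T\Delta\le\frac{\lambda_0}{\sqrt s}\big(2\sqrt s\|\Delta\|-\|\Delta\|_1\big)=\lambda_0(3\|\Delta\|-\|\Delta\|_*).$$

Feasibility at $z_i'$ gives $a-\Delta^Tz_i'\ge-2h$, and hence $|a-\Delta^Tz_i'|\le a-\Delta^Tz_i'+4h$. Average over $i$ and use (17) and (18):

$$c_1\|\Delta\|-\epsilon\|\Delta\|_*\le\lambda_0(3\|\Delta\|-\|\Delta\|_*)+\epsilon\|\Delta\|_*+4h.$$

This simplifies to $\|\Delta\|\le8h/c_1$.

The set of such pairs is therefore compact, so (5) has a solution. Every solution satisfies $\|\hat\beta_{LP}-\beta_0\|\le2\|\Delta\|\le Ch$. The exceptional events have total probability at most $Ce^{-cnh}$. The estimator does not depend on $h$, so integrating this tail bound gives the bound in expectation. ∎

### A.6 Proofs of Theorem 2 and Corollary 1

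The lower bounds in Theorem 2 were proved in Section 4. The loss is bounded, so for the upper bounds we may assume $n\ge Cd$. The upper bound in (ii) is Theorem 4. For (iii), compute Step 0 on one half of the sample and program (5) on the other half. Apply Lemma 4, and then Theorem 5 with the appropriate sign of $\beta_0$. ∎

Corollary 1(i) follows directly from Theorem 5. For (ii), let $\Pi_0$ be the orthogonal projection onto the span of $\mathcal N\cap B(\beta_0,\theta)$. It is independent of $\tilde\beta$.

By Theorem 3 and the consistency of $\tilde\beta$, three things hold with probability tending to one. The rank of $\Pi_0$ is less than $K$, its range contains $\mathcal L$, and $\mathcal L$ contains a point within $Ah$ of $\beta_0$. On that event,

$$\|\Pi\tilde\beta-\beta_0\|\le\|\Pi_0(\tilde\beta-\beta_0)\|+Ah.$$

Condition on $\mathcal N$ and apply the hypothesis to an orthonormal basis of the range of $\Pi_0$. This shows that the first term is $O_p(n^{-1/2})$. ∎
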